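# Near-Tight Threshold Bounds for ApproxMC with XOR Hashing at Small Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate model counter ApproxMC6 has three internal parameters: a threshold, a rounding value, and a repetition number $t$. Lei et al. optimized them subject to a sufficient condition for $(\varepsilon,\delta)$-correctness, obtaining FlexMC. This paper asks which values are *necessary*. Fix $\delta$ and $t$, and let $p$ be the one-sided error per run that the median tolerates. For dense XOR hashing and $\varepsilon\to0$, we prove that the least correct threshold lies between $(1/p-3-o(1))\varepsilon^{-2}$ and $(1/p+8/3+o(1))\varepsilon^{-2}$. The upper bound comes from a tail inequality for XOR hashing whose leading constant is half that of Cantelli's inequality. The lower bound comes from formulas built with Gauss sums, which show that this constant is sharp. Our sufficient condition holds for every $\varepsilon$ and $\delta$. At the two settings evaluated for FlexMC, it lowers the threshold from 52 to 25 and from 163 to 77, with $t$ unchanged. We also determine the asymptotic optimum of FlexMC's objective under the variance assumption of its analysis, and show that XOR hashing beats it.

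## 1 Introduction

The *model counting problem* asks for the number of solutions of a propositional formula. Since the problem is #P-complete, one often settles for an *$(\varepsilon,\delta)$-correct* counter, whose output is within a factor $1+\varepsilon$ of the count with probability at least $1-\delta$.

The standard counter of this kind is ApproxMC [2,3]. Its core adds random XOR constraints until fewer than $\mathsf{thresh}$ solutions remain, and then scales up their number. The final answer is the median of $t$ runs. ApproxMC6 [4] also rounds small counts up to a value $\mathsf{rnd}$. Lei, Takisaka, Peng and Xiao [1] extracted a sufficient condition on these parameters from the correctness proof. Their counter FlexMC minimizes $t\times\mathsf{thresh}$, a proxy for the number of SAT calls, under that condition.

*A problem of concern: necessary parameter values.* The optimum in [1] is relative to one proof, and the errors observed there are far below the tolerance. This leaves open how much a better proof could save. It could use the same assumption on the hash family more efficiently, or it could use further properties of XOR constraints. To limit these savings, one needs formulas on which the algorithm actually fails.

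*Contribution.* We give sufficient conditions and necessary conditions that nearly match. Let $p$ be the number for which a majority of $t$ independent events of probability $p$ occurs with probability $\delta/2$. Our main result is the following (Theorem 5.6).

> *For dense XOR hashing, fixed $\delta\in(0,1)$ and fixed odd $t$, the least threshold for which some rounding value makes ApproxMC6 correct is within $(3+o(1))\varepsilon^{-2}$ of $1/(p\varepsilon^2)$ as $\varepsilon\to0$.*

The proof also yields three further results.

- **Smaller parameters.** One explicit inequality suffices for correctness at any $\varepsilon$ and $\delta$ (Theorems 4.2 and 4.4). For XOR hashing, it more than halves FlexMC's objective at both settings of [1].
- **Hard formulas.** On suitable formulas, the normalized size of an XOR cell converges to a difference of two Poisson variables (Theorem 5.3). Moreover, below a threshold of $(1/8-o(1))\varepsilon^{-2}$, the counter fails on some formula with probability one, however large $t$ is (Proposition 5.1).
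- **The optimal objective.** Let $\varepsilon\to0$ and then $\delta\to0$, and measure $t\times\mathsf{thresh}$ in units of $\varepsilon^{-2}\ln(1/\delta)$. If the parameters must work for every hash family allowed in [1], the optimum is an explicit constant, about $33.6$. For XOR hashing, it is at most $22.8$ and at least an explicit constant, about $14.9$ (Theorem 5.7).

We do not determine the exact constant for XOR hashing. Our lower bounds concern ApproxMC6 with arbitrary parameters, and do not apply to other counting algorithms.

## 2 Preliminaries

*Hash Families.* Let $F$ be a CNF formula with $n$ variables and $N=|\mathsf{sol}(F)|$ solutions. A hash family specifies, for each $n$, a set of functions $h:\{0,1\}^n\to\{0,1\}^n$. Draw $h$ from this set and $\alpha$ from $\{0,1\}^n$, uniformly and independently. Let $\mathsf{cnt}_m$ be the number of solutions $x$ such that $h(x)$ and $\alpha$ agree in their first $m$ bits. Then $N=\mathsf{cnt}_0\ge\dots\ge\mathsf{cnt}_n$ and $\mathsf E[\mathsf{cnt}_m]=N2^{-m}$.

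We call a family *admissible* if $\mathrm{Var}[\mathsf{cnt}_m]\le\mathsf E[\mathsf{cnt}_m]$ for all $F$ and $m$. This is the assumption of [1]. The (dense) *XOR family* [6] consists of all affine maps over $\mathbb F_2$, and it is admissible. Its $m$-th cell is defined by $m$ independent, uniformly random affine equations.

*The ApproxMC6 Algorithm.* We use the form given in [1], with parameters $T=\mathsf{thresh}\ge2$, $\mathsf{rnd}\ge0$ and odd $t$. If $N<T$, the algorithm returns $N$. Otherwise it returns the median of $t$ independent runs of the following *core counter*.

1. Draw $h$ and $\alpha$. If $\mathsf{cnt}_n\ge T$, return $2^n$.
2. Find the least $\tau$ with $\mathsf{cnt}_\tau<T$, and return $2^\tau\max\{\mathsf{cnt}_\tau,\mathsf{rnd}\}$.

An output *under-estimates* if it is below $N/(1+\varepsilon)$, and *over-estimates* if it is above $(1+\varepsilon)N$. Otherwise it is *accurate*.

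*Sound Parameters.* Throughout, $\delta\in(0,1)$. A triple $(T,\mathsf{rnd},t)$ is *XOR-sound* for $(\varepsilon,\delta)$ if the algorithm with the XOR family is accurate with probability at least $1-\delta$ on every $F$. It is *universally sound* if this holds for every admissible family. The analysis in [1, §4] establishes soundness in the latter sense.

Let $\mathsf{Maj}_t(p)=\Pr[\mathrm{Bin}(t,p)>t/2]$. The *error budget* $p(t,\delta)\in(0,\frac12)$ is the solution of $2\,\mathsf{Maj}_t(p)=\delta$.

*Fourier Coefficients.* For $S\subseteq\mathbb F_2^n$, let $\widehat S(\xi)=\sum_{x\in S}(-1)^{\xi\cdot x}$. For every $m\times n$ matrix $A$ and every $c\in\mathbb F_2^m$, orthogonality of characters gives
$$2^m\,|\{x\in S:Ax=c\}|=\sum_{u\in\mathbb F_2^m}(-1)^{u\cdot c}\,\widehat S(A^\top u).\tag{1}$$

## 3 Parameter Decision Problem without a Fixed Proof

This section states the problem and gives the intuition behind our solution.

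> **Key Problem.** Given $(\varepsilon,\delta)$ and $t$, how small can $T$ be in a sound triple? How small can $t\times T$ be?

Existing analyses apply Cantelli's inequality to a cell with mean $\mu$. It bounds the probability of a one-sided deviation $a$ by $\mu/(\mu+a^2)$. The extremal distribution spends almost all of its variance on one side.

XOR cells are more constrained. Each new equation changes the rescaled count by a symmetric amount, whose conditional variance is determined by the current count. A large deviation is therefore cheapest to reach in one jump, and half of all such jumps go in the opposite direction. This suggests a bound close to $\mu/(2a^2)$, which we prove in §4.

A matching formula should spend almost all of its variance on rare jumps of size just above $\varepsilon\mu$. Unions of subcubes produce rare jumps, but their sizes are powers of two, and the threshold could be tuned to avoid those sizes. In §5 we obtain jumps of asymptotically any size from multiplicative subgroups of finite fields.

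## 4 Technical Details and Soundness

We first isolate what the soundness proof needs from a hash family. For a fixed level $m\le n$, write $\mu=N2^{-m}$ and $Y_i=2^{i-m}\mathsf{cnt}_i$ for $0\le i\le m$. Thus $Y_0=\mu$ and $Y_m=\mathsf{cnt}_m$.

**Definition 4.1 (tail bound).** A function $q(\mu,a)$ of $\mu,a>0$ is a *tail bound* for a hash family if the following hold.

- (a) For every satisfiable $F$, every $m$ and $a$, and each choice of sign, $\Pr[\exists i\le m:\pm(Y_i-\mu)\ge a]\le q(\mu,a)$.
- (b) The function $q$ is non-decreasing in $\mu$ and non-increasing in $a$, and $q(c^2\mu,ca)\le q(\mu,a)$ for all $c\ge1$.

Condition (a) controls all levels up to $m$ at once. It replaces the union bounds over levels used in [1,4].

**Theorem 4.2 (soundness condition).** *Let $q$ be a tail bound for a hash family, let $\varepsilon>0$, and let $t$ be odd. Suppose that $\nu\ge1$ satisfies*
$$q(\nu,\varepsilon\nu)\le p(t,\delta).$$
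*Then ApproxMC6 with this family is $(\varepsilon,\delta)$-correct for $\mathsf{rnd}=(1+\varepsilon)\nu$ and any $T\ge(2+\sqrt2\,\varepsilon)\nu$.*

The proof is in Appendix B.1. Our first tail bound is an instance of the one-sided Kolmogorov inequality [7].

**Lemma 4.3.** *The function $q_{\rm var}(\mu,a)=\mu/(\mu+a^2)$ is a tail bound for every admissible family.*

The second is specific to XOR constraints. It has a free parameter $s$, which is useful for moderate deviations.

**Theorem 4.4 (tail bound for XOR hashing).** *For each $s\in[0,1)$, the following is a tail bound for the XOR family, where $b=a/(1-s)$:*
$$q_s(\mu,a)=s^3+\frac{\mu}{b^2}\left(\frac12+s+2s^2+\frac{1+4s}{3b}+\frac{2\mu}{3b^2}+\frac{2}{7b^2}\right).$$

Both statements are proved in Appendix B.2. For fixed $x>0$ and $\mu\to\infty$, we have
$$q_0(\mu,x\sqrt\mu)\to\frac1{2x^2}+\frac2{3x^4},\tag{2}$$
whereas $q_{\rm var}(\mu,x\sqrt\mu)=1/(1+x^2)$.

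## 5 Finding the Necessary Conditions

### 5.1 Very Small Thresholds

We first show that repetitions cannot compensate for a very small threshold. The obstruction is a divisibility property of the inner product function, the basic example of a bent function [10].

**Proposition 5.1 (certain failure).** *Let $d\ge3$, $\varepsilon(2^d+1)<1$ and $T\le2^{d-1}(2^d-1)$. For every $\mathsf{rnd}$, there is a formula on which ApproxMC6 with the XOR family is never accurate, for any odd $t$. Consequently, XOR-sound triples satisfy $T\ge(1/8-o(1))\varepsilon^{-2}$ as $\varepsilon\to0$.*

The proof is in Appendix B.3.

### 5.2 Formulas with Poisson Errors

Our hard formulas use sets whose Fourier coefficients almost all have nearly the same modulus. That modulus can be prescribed approximately, up to a power of two.

**Lemma 5.2 (flat sets).** *For every $\eta\in(0,1)$, there is a finite collection of nonempty sets $H\subseteq\mathbb F_2^d$, with $d$ depending on $H$, that has the following properties.*

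- *(a) Each $H$ satisfies $\bigl|\,|\widehat H(\xi)|/\sqrt{|H|}-1\bigr|\le\eta$ for all but an $\eta$ fraction of the vectors $\xi$.*
- *(b) For every $J>0$, some $H$ and some integer $m$ satisfy $|\log_2(2^m\sqrt{|H|}/J)|\le\eta$.*

Let $W_\lambda$ be the difference of two independent Poisson variables of mean $\lambda/2$.

**Theorem 5.3 (Poisson errors).** *Let $\lambda>0$, and let $\mu_j\to\infty$ be any sequence of positive reals. There are CNF formulas $F_j$ and levels $m_j\to\infty$ such that, under the XOR family, $\mu'_j=\mathsf E[\mathsf{cnt}_{m_j}]$ satisfies $\mu'_j/\mu_j\to1$ and*
$$\frac{\mathsf{cnt}_{m_j}-\mu'_j}{\sqrt{\mu'_j/\lambda}}\longrightarrow W_\lambda\quad\text{in distribution.}$$

The proofs are in Appendices B.4 and B.5. Since $W_\lambda$ is symmetric and has characteristic function $e^{-\lambda(1-\cos\theta)}$, the relevant tail probability is
$$P(y):=\Pr[W_{2/y}\ge1]=\frac12-\frac1{4\pi}\int_0^{2\pi}e^{-2(1-\cos\theta)/y}\,d\theta .$$

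**Lemma 5.4.** *For all $y>0$, we have $P(y)>1/(y+3)$.*

Take $\lambda$ just below $1/x^2$ in Theorem 5.3. A one-sided deviation of $x\sqrt\mu$ then has limiting probability above $1/(2x^2+3)$. Hence the leading constant $\frac12$ in (2) cannot be improved.

**Theorem 5.5 (necessary conditions).** *Fix $\delta$ and an odd $t$. Consider a sequence of tolerances $\varepsilon\to0$ and triples $(T,\mathsf{rnd},t)$ with $\varepsilon^2T\to y\in(0,\infty)$.*

- *(a) If the triples are XOR-sound, then $2\,\mathsf{Maj}_t(P(y))\le\delta$.*
- *(b) If they are universally sound, then $\mathsf{Maj}_t\bigl(2/(2+y)\bigr)\le\delta$.*

Lemma 5.4 and Theorem 5.5 are proved in Appendix B.6.

### 5.3 Answering the Key Problem

Let $T^*(\varepsilon,\delta,t)$ be the infimum of all $T$ for which some $(T,\mathsf{rnd},t)$ is XOR-sound.

**Theorem 5.6 (least threshold).** *Fix $\delta\in(0,1)$ and an odd $t$, and let $p=p(t,\delta)$. Then*
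$$\frac1p-3\;\le\;\liminf_{\varepsilon\to0}\varepsilon^2T^*(\varepsilon,\delta,t)\;\le\;\limsup_{\varepsilon\to0}\varepsilon^2T^*(\varepsilon,\delta,t)\;\le\;\frac1p+\frac83 .$$

We now optimize over $t$ as well. Let $I(p)=-\frac12\ln(4p(1-p))$, and define
$$c_{\rm var}=\inf_{y>2}\frac{y}{I(2/(2+y))},\qquad c_{\rm low}=\inf_{y\ge1/8}\frac{y}{I(P(y))}.$$
Numerical evaluation gives $c_{\rm var}\approx33.6$, near $y=12$, and $c_{\rm low}\approx14.87$, near $y=4$.

**Theorem 5.7 (least objective).** *Let $\mathsf{Obj}^*(\varepsilon,\delta)$ be the infimum of $t\times T$ over sound triples. Let $L(\delta)$ be either the lower or the upper limit of $\varepsilon^2\mathsf{Obj}^*(\varepsilon,\delta)$ as $\varepsilon\to0$. As $\delta\to0$, the following hold.*

- *(a) For universal soundness, $L(\delta)/\ln(1/\delta)\to c_{\rm var}$.*
- *(b) For XOR-soundness, $c_{\rm low}-o(1)\le L(\delta)/\ln(1/\delta)\le22.8+o(1)$.*

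Both theorems are proved in Appendix B.7, where the upper bounds are attained by the parameters of Theorem 4.2. In this limit, no analysis using only admissibility can match our XOR parameters, and no choice of parameters can improve on them by more than a factor $22.8/c_{\rm low}\approx1.53$.

## 6 Comparison with Conventional Parameters

Table 1 uses the two settings of [1]. Since $2\,\mathsf{Maj}_{13}(0.129)<0.001$, Theorem 4.2 certifies a row with $t=13$ whenever $q(\nu,\varepsilon\nu)\le0.129$.

| $\varepsilon$ | Parameters | $\nu$ | $q(\nu,\varepsilon\nu)\le$ | $\mathsf{rnd}$ | $t$ | $T$ | $t\times T$ |
|---|---|---|---|---|---|---|---|
| 0.8 | ApproxMC6 | | | | 19 | 72 | 1368 |
| | FlexMC | | | | 13 | 52 | 676 |
| | Any admissible family, $q_{\rm var}$ | 10.6 | 0.1285 | 19.08 | 13 | 34 | 442 |
| | XOR family, $q_{1/6}$ | 7.9 | 0.1272 | 14.22 | 13 | **25** | **325** |
| 0.4 | ApproxMC6 | | | | 37 | 155 | 5735 |
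| | FlexMC | | | | 13 | 163 | 2119 |
| | Any admissible family, $q_{\rm var}$ | 42.3 | 0.1288 | 59.22 | 13 | 109 | 1417 |
| | XOR family, $q_{1/6}$ | 30 | 0.1289 | 42 | 13 | **77** | **1001** |

*Table 1. Parameters for $\delta=0.001$. The ApproxMC6 and FlexMC rows are from [1, Table 1].*

The XOR rows improve FlexMC's objective by factors of 2.08 and 2.12. They require no change to the algorithm beyond its parameters. We have not measured running times.

## 7 Related Works

The closest works are those of Yang and Meel [4] and Lei et al. [1]. We take the algorithm, the separate treatment of under- and over-estimation, and the objective from them. Both give sufficient conditions only. ApproxMC7 [5] requires $\varepsilon>1$, and we claim no improvement over it for large tolerances. Thornton [15] adapts the XOR distribution to the formula while retaining the pairwise independent variance bound.

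Concentration for linear hashing has mostly been studied in other regimes. Dhar and Dvir [12] and Jaber, Kumar and Zuckerman [11] control all buckets simultaneously. The latter also track a potential function while the hash is revealed step by step. Bshouty [13] and Saks, Srinivasan and Valieva [14] bound the probability that a fixed bucket is a large multiple of its mean. ApproxMC instead depends on deviations of a few standard deviations. In quasi-Monte Carlo integration, Pan and Owen [16] use the median to filter out the rare large errors caused by random linear scrambling.

Steering Gauss sums by the Davenport–Hasse relation and equidistribution is the method of Schmidt [8], who used it to construct Boolean functions with nearly flat spectra. Lemma 5.2 adapts it to sparse sets and prescribed scales. The multiplicative independence of Gauss sums that we need is classical (cf. Yamamoto [9]), and we include a proof.

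For general mean estimation, other estimators are known to have better constants than the median [17]. Such changes to the algorithm are outside the parameter decision problem.

## 8 Conclusion

For XOR hashing at small tolerance, we located the least sound value of $\varepsilon^2\,\mathsf{thresh}$ within an additive constant, for every fixed confidence and repetition number. The sufficient condition behind this result also halves FlexMC's threshold at the two standard settings. The exact constant in Theorem 5.7(b) remains open.

# Appendix

## A Omitted Details of Section 5

We collect the classical facts used for Lemma 5.2. Let $v$ be an odd prime and $\zeta$ a primitive $v$-th root of unity. Let $\Gamma\subseteq(\mathbb Z/v)^*$ be the subgroup generated by 2, and let $f=|\Gamma|$. Fix a prime $\mathfrak p$ of $\mathbb Z[\zeta]$ above 2. Then $\mathrm{ord}_{\mathfrak p}(2)=1$, and the residue field is $\mathbb F_{2^f}$. Let $\chi$ be its $v$-th power residue character. For $a\in(\mathbb Z/v)^*$, put
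$$G(a)=-\sum_{x\in\mathbb F_{2^f}^*}\chi(x)^{-a}(-1)^{\mathrm{Tr}\,x}\in\mathbb Z[\zeta].$$

- **(G1)** We have $|G(a)|^2=2^f$, $G(2a)=G(a)$ and $G(-a)=\overline{G(a)}$ [19, Ch. 5]. The automorphism $\zeta\mapsto\zeta^b$ sends $G(a)$ to $G(ab)$.
- **(G2)** (Stickelberger [18, Ch. 14].) We have $\mathrm{ord}_{\mathfrak p}G(a)=\sum_{g\in\Gamma}\{ag/v\}$, where braces denote the fractional part.
- **(G3)** (Davenport–Hasse [19, Thm. 5.14].) Over the extension of degree $k$, the same expression with $\chi\circ\mathrm{Norm}$ in place of $\chi$ equals $G(a)^k$.
- **(G4)** For every odd Dirichlet character $\psi$ modulo $v$, the number $B_{1,\psi}=\sum_a\psi(a)(\{a/v\}-\frac12)$ is nonzero [20, Ch. 4].
- **(G5)** For every primitive $v$-th root of unity $\omega$, we have $\bigl|\sum_a\left(\frac av\right)\omega^a\bigr|=\sqrt v$ [18, Ch. 6].

We also use two standard theorems. By Kronecker's theorem, if $\theta_1,\dots,\theta_k$ have modulus one and are multiplicatively independent, then every point of the $k$-torus is a limit point of $(\theta_1^\ell,\dots,\theta_k^\ell)_{\ell\ge1}$. By the prime number theorem for progressions, the ratio of consecutive primes congruent to $7\bmod 8$ tends to 1.

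## B Proofs

### B.1 Proof of Theorem 4.2

Assume $N\ge T$, and put $r=1+\varepsilon$. Definition 4.1(b) implies $q(c\mu,ca)\le q(\mu,a)$ for $c\ge1$. The median is inaccurate only if a majority of the runs under-estimate or a majority over-estimate. It therefore suffices to bound each error probability of one run by $q(\nu,\varepsilon\nu)$.

*Over-estimation.* Choose $m$ with $\mu=N2^{-m}\in[\nu,2\nu)$. Since $2\nu<N\le2^n$ and $\nu\ge1$, we have $1\le m\le n$. Suppose the run over-estimates.

If $\mathsf{cnt}_m\ge T$, then $Y_m-\mu\ge T-\mu$. Otherwise the run reaches Step 2 with $\tau\le m$, and $2^\tau\mathsf{rnd}\le2^mr\nu\le rN$. So $2^\tau\mathsf{cnt}_\tau>rN$, that is, $Y_\tau-\mu>\varepsilon\mu$.

In both cases, some $Y_i-\mu$ is at least $\min\{\varepsilon\mu,T-\mu\}$. The claim follows from
$$q(\mu,\varepsilon\mu)\le q(\nu,\varepsilon\nu),\qquad q(\mu,T-\mu)\le q(2\nu,\sqrt2\,\varepsilon\nu)\le q(\nu,\varepsilon\nu).$$

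*Under-estimation.* The output $2^n$ never under-estimates. Hence an under-estimate requires $2^\tau\mathsf{rnd}<N/r$, that is, $N2^{-\tau}>r^2\nu$. Let $m$ be the largest integer with $\mu=N2^{-m}>r^2\nu$, and note that $m\le n$. If $m<1$, no under-estimate is possible. Otherwise an under-estimate implies $\tau\le m$ and $Y_\tau<\mu/r$. Its probability is at most
$$q(\mu,\varepsilon\mu/r)\le q(r^2\nu,r\varepsilon\nu)\le q(\nu,\varepsilon\nu).\qquad\square$$

### B.2 Proofs of Lemma 4.3 and Theorem 4.4

For both functions, Definition 4.1(b) is immediate from the formulas. We prove (a). Write $D_i=Y_i-\mu$.

*Proof of Lemma 4.3.* Given $h$ and the first $i$ bits of $\alpha$, the next bit selects one of the two parts of the current cell uniformly. So $(D_i)$ is a martingale of mean zero. Doob's inequality for the submartingale $(\mu/a\pm D_i)^2$ bounds the probability in (a) by
$$\frac{\mu+\mu^2/a^2}{(a+\mu/a)^2}=\frac{\mu}{\mu+a^2}.\qquad\square$$

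*Proof of Theorem 4.4.* Write $u_+=\max\{u,0\}$. Let $\phi(u)=\min\{u_+,1\}^3$ and $g(u)=\frac12+u+2u^2$, and note that $g>0$.

**Step 1: a pointwise inequality.** We claim that, for all real $u$ and $d$,
$$\tfrac12\bigl(\phi(u+d)+\phi(u-d)\bigr)-\phi(u)\le g(u)\,d^2.\tag{3}$$
We may assume $d>0$. For $u\ge1$, the left side is at most zero. For $u<1$, it is non-increasing in $d$ on $[1-u,\infty)$, so we may assume $d\le1-u$.

Suppose $u\le0$, and let $z=(u+d)_+\le1$. The left side is $z^3/2$, and $z\le d/(1-u)$. Also $(1+2u+3u^2)(1-u)^2=1-4u^3+3u^4\ge1$. Therefore
$$\frac{z^3}2\le\frac{d^2}{2(1-u)^2}\le\Bigl(\frac12+u+\frac32u^2\Bigr)d^2\le g(u)d^2.$$

Suppose $0<u<1$. The left side equals $3ud^2+\frac12(d-u)_+^3$, while $g(u)=3u+\frac12(1-2u)^2$. This settles the case $d\le u$. If $u<d\le1-u$, then $u<\frac12$. Since $(d-u)^3/d^2$ increases with $d$, we get
$$\frac{(d-u)^3}{d^2}\le\frac{(1-2u)^3}{(1-u)^2}\le(1-2u)^2.$$
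This proves (3).

**Step 2: moments.** Condition on the first $i$ equations. Let $C$ be the set of surviving solutions, and let $\xi\cdot x=c$ be the next equation. With $w_i=2^{i-m}$,
$$Y_{i+1}-Y_i=w_i\sum_{x\in C}(-1)^{\xi\cdot x+c}.$$
This increment is symmetric, because $c$ is uniform. The signs are pairwise uncorrelated, so its conditional variance is $w_i^2|C|=w_iY_i$. Using $\mathsf E[D_jY_j]=\mathsf E[D_j^2]$, we obtain
$$\mathsf E[D_i^2]=\mu\sum_{j<i}w_j\le\mu w_i,\qquad \mathsf E[D_i^3]=3\sum_{j<i}w_j\mathsf E[D_j^2]\le\mu w_i^2.$$

**Step 3: stopping.** Fix a sign and put $U_i=s\pm D_i/b$. Then $U_i\ge1$ exactly when $\pm D_i\ge a$. Let $\sigma$ be the first such $i$, or $m$ if there is none. By (3) and Step 2, the conditional expectation of $\phi(U_{i+1})-\phi(U_i)$ is at most $w_iY_ig(U_i)/b^2$. This bound is non-negative, so
$$\Pr[\exists i\le m:U_i\ge1]\le\mathsf E[\phi(U_\sigma)]\le s^3+\frac1{b^2}\sum_{i<m}w_i\,\mathsf E[Y_ig(U_i)].$$
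Now $g(U_i)=g(s)\pm(1+4s)D_i/b+2D_i^2/b^2$ and $Y_i=\mu+D_i$. Step 2 gives
$$\mathsf E[Y_ig(U_i)]\le\mu\Bigl(g(s)+\frac{(1+4s)w_i}{b}+\frac{2\mu w_i+2w_i^2}{b^2}\Bigr).$$
The sums of $w_i$, $w_i^2$ and $w_i^3$ over $i<m$ are below $1$, $\frac13$ and $\frac17$, respectively. Substituting them yields $q_s(\mu,a)$. $\square$

### B.3 Proof of Proposition 5.1

Take CNF formulas on $2d$ variables whose solution sets are
$$S_+=\{(x,x'):x\cdot x'=0\},\qquad S_-=\{(x,x'):x\cdot x'=1\},$$
where $x,x'\in\mathbb F_2^d$. We have $\sum_{x,x'}(-1)^{x\cdot x'+\xi\cdot x+\xi'\cdot x'}=2^d(-1)^{\xi\cdot\xi'}$. So the two sets have sizes $N_\pm=2^{d-1}(2^d\pm1)\ge T$, and all their other Fourier coefficients have modulus $2^{d-1}$.

Thus every coefficient is an odd multiple of $2^{d-1}$. For $m\ge1$, the sum in (1) has an even number of terms, so $2^m\mathsf{cnt}_m$ is a multiple of $2^d$. So is the output $2^n=2^{2d}$.

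An accurate output differs from $N_\pm$ by at most $\varepsilon N_\pm<2^{d-1}$. It therefore lies in $(2^{2d-1},2^{2d-1}+2^d)$ for $S_+$, and in $(2^{2d-1}-2^d,2^{2d-1})$ for $S_-$. Neither interval contains a multiple of $2^d$, so the output must have the form $2^\tau\mathsf{rnd}$.

As $d\ge3$, the ratio of a point in the first interval to a point in the second lies strictly between 1 and 2. Hence at most one interval contains a number of this form. On the other formula every run is inaccurate, and so is the median.

For the last claim, take the largest $d$ with $\varepsilon(2^d+1)<1$. It satisfies $2^d\ge(1/\varepsilon-1)/2$, and soundness forces $T>2^{d-1}(2^d-1)$. $\square$

### B.4 Proof of Lemma 5.2

Fix a prime $v\equiv7\pmod 8$, and use the notation of Appendix A. Modulo $v$, the number 2 is a square and $-1$ is not. Let $R$ be a set of representatives for the cosets of $\Gamma$ in the group of squares. Put $\theta_a=G(a)^2/2^f$, which has modulus one.

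**Step 1: the numbers $\theta_a$, $a\in R$, are multiplicatively independent.** Let $\beta(x)=\{x/v\}-\frac12$, an odd function on $(\mathbb Z/v)^*$. By (G2), $\mathrm{ord}_{\mathfrak p}\theta_a=2\sum_{g\in\Gamma}\beta(ag)$.

Suppose $\prod_{a\in R}\theta_a^{k_a}=1$ with integers $k_a$. Define an odd function $k$ on $(\mathbb Z/v)^*$ by $k(\pm ag)=\pm k_a$ for $a\in R$ and $g\in\Gamma$. Applying $\zeta\mapsto\zeta^b$ to the relation and taking valuations gives
$$\sum_xk(x)\beta(bx)=0\quad\text{for all }b\in(\mathbb Z/v)^*.$$
Multiply by a Dirichlet character $\psi(b)$ and sum over $b$. For odd $\psi$, this gives $B_{1,\psi}\sum_xk(x)\overline{\psi(x)}=0$, so the sum vanishes by (G4). For even $\psi$, the same sum vanishes because $k$ is odd. Hence $k=0$.

**Step 2: one flat set.** By Kronecker's theorem, there is a sequence $\ell\to\infty$ along which $\theta_a^\ell\to\sqrt{-1}$ for all $a\in R$. By (G1), we then have $\theta_a^\ell\to\sqrt{-1}\left(\frac av\right)$ for every $a\ne0$.

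Let $d=2f\ell$ and $Q=2^d$. The character $\chi'=\chi\circ\mathrm{Norm}$ of $\mathbb F_Q^*$ has order $v$. Let $H$ be its kernel, so that $|H|=(Q-1)/v$. Identify $\mathbb F_Q$ with $\mathbb F_2^d$, and index the additive characters as $x\mapsto(-1)^{\mathrm{Tr}(\xi x)}$.

On $\mathbb F_Q^*$, the indicator of $H$ is $\frac1v\sum_{a=0}^{v-1}\chi'^{-a}$. By (G3) and $G(a)^{2\ell}=\theta_a^\ell\sqrt Q$, every $\xi\ne0$ satisfies
$$\widehat H(\xi)=-\frac1v\Bigl(1+\sqrt Q\sum_{a=1}^{v-1}\chi'(\xi)^a\theta_a^\ell\Bigr).$$
If also $\xi\notin H$, then $\chi'(\xi)$ is a primitive $v$-th root of unity. By (G5), uniformly over such $\xi$,
$$|\widehat H(\xi)|=(1+o(1))\sqrt{Q/v}=(1+o(1))\sqrt{|H|}.$$
The remaining $\xi$ form a fraction at most $1/v+1/Q$. Moreover, $\log_2\sqrt{|H|}=f\ell-\frac12\log_2v+o(1)$.

**Step 3: all scales.** Over the primes $v\equiv7\pmod8$, the numbers $\frac12\log_2v$ tend to infinity with gaps tending to zero. We can therefore choose finitely many such primes $v>2/\eta$ so that every real is within $\eta/2$ of one of these numbers modulo 1. For each chosen $v$, take the set $H$ of Step 2 with $\ell$ large enough. This collection satisfies (a) and (b). $\square$

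### B.5 Proof of Theorem 5.3

We drop the index $j$ and put $J=\sqrt{\mu/\lambda}$. Apply Lemma 5.2 with $\eta\to0$ so slowly that, eventually, all sets in the collection have size at most $J$. We obtain $H\subseteq\mathbb F_2^d$ and $w=2^m\to\infty$ with $w\sqrt{|H|}\sim J$. Put $K=\lceil\lambda w\rceil$.

*The formula.* For each $i\le K$, use a selector variable $e_i$ and blocks $z_i\in\mathbb F_2^d$ and $z'_i\in\mathbb F_2^{2m}$. The formula requires the following.

- Exactly one selector is true.
- If $e_i$ is false, then $z_i=0$ and $z_i'=0$.
- If $e_i$ is true, then $z_i\in H$.

These conditions can be written in CNF without further variables. The solution set is a disjoint union of $K$ copies of $H\times\mathbb F_2^{2m}$. Its mean count at level $m$ is $\mu'=Kw|H|\sim\lambda J^2=\mu$.

*One copy.* On the $i$-th copy, the first $m$ equations read $B_iz_i+C_iz'_i=c_i$, where $c_i$ includes the column of coefficients of $e_i$. The triples $(B_i,C_i,c_i)$ are uniform and mutually independent. By (1), the copy contributes
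$$w\sum_{u:\;u^\top C_i=0}(-1)^{u\cdot c_i}\,\widehat H(B_i^\top u)$$
solutions to the cell. The term $u=0$ equals $w|H|$.

Let $Z_i$ be the number of nonzero $u$ in this sum. Each of the $w-1$ candidates occurs with probability $w^{-2}$, and any two occur together with probability $w^{-4}$. Hence
$$\Pr[Z_i=1]=1/w+O(w^{-2}),\qquad\Pr[Z_i\ge2]=O(w^{-2}).$$
Given $C_i$ with $Z_i=1$, the sign $(-1)^{u\cdot c_i}$ and the vector $B_i^\top u$ are uniform and independent. By Lemma 5.2(a), except with probability $\eta$, the contribution is then $w|H|\pm(1+o(1))J$ with a uniform sign.

*All copies.* With probability $1-o(1)$, no copy has $Z_i\ge2$. The number of copies with $Z_i=1$ converges to a Poisson variable of mean $\lambda$. So $(\mathsf{cnt}_m-\mu')/J$ converges to the sum of that many independent uniform signs, which has the law of $W_\lambda$. Finally, $J\sim\sqrt{\mu'/\lambda}$. $\square$

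### B.6 Proofs of Lemma 5.4 and Theorem 5.5

*Proof of Lemma 5.4.* Write $P=P(y)\in(0,\frac12)$. From $e^{-z}\le1/(1+z)$ for $z\ge0$, we get
$$1-2P\le\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{1+2(1-\cos\theta)/y}=(1+4/y)^{-1/2}.$$
Rearranging gives $y\ge\frac1P+\frac1{1-P}-4>\frac1P-3$. $\square$

*Proof of Theorem 5.5(a).* Pass to a subsequence on which $\mathsf{rnd}/T\to\rho\in[0,\infty]$. Fix $\kappa\in(\frac12,1)$ and $0<\lambda<1/(\kappa y)$. Apply Theorem 5.3 with target means $\kappa T$.

By Chebyshev's inequality, $\mathsf{cnt}_m/T\to\kappa$ and $\mathsf{cnt}_{m-1}/T\to2\kappa$ in probability. Thus $N\ge T$ eventually, and with probability $1-o(1)$ a run returns $2^m\max\{\mathsf{cnt}_m,\mathsf{rnd}\}$.

If $\rho>\frac12$, choose $\kappa<\rho$. Each run then over-estimates with probability $1-o(1)$, contradicting soundness. So $\rho\le\frac12$, and a run returns $2^m\mathsf{cnt}_m$ with probability $1-o(1)$. Consequently,
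$$\frac1\varepsilon\Bigl(\frac{\text{output}}N-1\Bigr)\longrightarrow\frac{W_\lambda}{\sqrt{\lambda\kappa y}}\quad\text{in distribution.}$$

The run is accurate exactly when the left side lies in $[-1/(1+\varepsilon),1]$. Since $\lambda\kappa y<1$, the probabilities of under- and over-estimation both tend to $\Pr[W_\lambda\ge1]$. A majority of under-estimates and a majority of over-estimates are disjoint events, and each makes the median inaccurate. Hence $2\,\mathsf{Maj}_t(\Pr[W_\lambda\ge1])\le\delta$. Let $\kappa\to\frac12$ and $\lambda\to2/y$. $\square$

*Proof of Theorem 5.5(b).* Fix a dyadic rational $p\in(0,2/(2+y))$, say $p\in2^{-b}\mathbb Z$. Since $(1-p)/p>y/2$, there are $\gamma\in(0,1)$ and $\kappa\in(\frac12,1)$ with $\gamma^2(1-p)/p>\kappa y$. Fix $m$ with $2^{b-m}<1-\gamma^2$, and put
$$\ell=\lceil\kappa T\rceil,\qquad\Delta=\Bigl\lfloor\gamma\sqrt{\ell/(p(1-p))}\Bigr\rfloor.$$

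*The family.* Identify $m$-bit strings with the integers $0\le j<2^m$, most significant bit first. Assign to $j$ the load $\ell+\Delta(\lfloor(j+1)p\rfloor-\lfloor jp\rfloor)$. Take a formula $F$ with $N=2^m(\ell+p\Delta)$ solutions and $n$ variables. For this $n$, let the family consist of all functions whose first $m$ bits distribute $\mathsf{sol}(F)$ according to these loads. For other $n$, use the XOR family.

*Admissibility.* At level $i=m-k$, the count for $F$ is $2^k\ell+\Delta B$. Here $B$ has mean $2^kp$ and takes only the values $\lfloor2^kp\rfloor$ and $\lceil2^kp\rceil$. Such a variable has the least variance among integer variables with its mean, so comparison with a binomial gives $\mathrm{Var}[B]\le2^kp(1-p)$. Also, $B$ is constant when $k\ge b$.

Writing $\mu_i=N2^{-i}$, we see that $\mathrm{Var}[\mathsf{cnt}_i]$ is zero for $i\le m-b$ and at most $\gamma^2\mu_i$ for $m-b<i\le m$. In both cases it is at most $(1-2^{-i})\mu_i$. By symmetry, two distinct solutions of $F$ agree in their first $i$ hash bits with probability
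$$\frac{2^i(\mathrm{Var}[\mathsf{cnt}_i]+\mu_i^2-\mu_i)}{N(N-1)}\le2^{-i}.$$

The bits after the $m$-th, and all hash bits of non-solutions, are uniform and independent. So the same collision bound holds for all distinct points and all $i\le n$. Two distinct points therefore lie in the $i$-th cell together with probability at most $4^{-i}$. This gives the variance bound for every formula on $n$ variables.

*Failure.* On $F$, for small $\varepsilon$, we always have $\mathsf{cnt}_{m-1}\ge2\ell>T>\ell+\Delta\ge\mathsf{cnt}_m$. With probability $p$ we have $\mathsf{cnt}_m=\ell+\Delta$. Whatever $\mathsf{rnd}$ is, the relative excess of the output is then at least
$$\frac{(1-p)\Delta}{\ell+p\Delta}\sim\varepsilon\gamma\sqrt{\frac{1-p}{p\kappa y}},$$
which eventually exceeds $\varepsilon$. Hence $\mathsf{Maj}_t(p)\le\delta$. Let $p\to2/(2+y)$. $\square$

### B.7 Proofs of Theorems 5.6 and 5.7

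For all upper bounds, we apply Theorem 4.2 with $\nu=y/(2\varepsilon^2)$ and $T=(2+\sqrt2\,\varepsilon)\nu$, so that $\varepsilon^2T\to y$. We have $q_{\rm var}(\nu,\varepsilon\nu)=2/(2+y)$ and, as $\varepsilon\to0$,
$$q_s(\nu,\varepsilon\nu)\to s^3+\frac{2(1-s)^2}y\Bigl(\frac12+s+2s^2+\frac{4(1-s)^2}{3y}\Bigr).\tag{4}$$

*Proof of Theorem 5.6.* For the upper bound, take $s=0$ and $y=1/p+8/3$. The limit (4) is $\frac1y+\frac8{3y^2}<\frac1{y-8/3}=p$. So the triple is XOR-sound for small $\varepsilon$.

For the lower bound, choose XOR-sound triples along which $\varepsilon^2T$ tends to $y=\liminf\varepsilon^2T^*$. This limit is finite by the upper bound and positive by Proposition 5.1. Theorem 5.5(a) and Lemma 5.4 give $p\ge P(y)>1/(y+3)$. $\square$

*Proof of Theorem 5.7.* For $0<p<\frac12$, we have
$$\max\Bigl\{p^t,\ \frac{\sqrt p}{t+1}\,e^{-tI(p)}\Bigr\}\le\mathsf{Maj}_t(p)\le e^{-tI(p)}.\tag{5}$$
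The lower bounds come from the terms with $t$ and $(t+1)/2$ successes. The upper bound is Chernoff's.

*Upper bounds.* Suppose that $q(\nu,\varepsilon\nu)\le p<\frac12$ for all small $\varepsilon$. Take the least odd $t$ with $2e^{-tI(p)}\le\delta$. Then $L(\delta)\le ty=(y/I(p)+o(1))\ln(1/\delta)$.

For (a), use $q_{\rm var}$ and optimize over $y>2$. For (b), take $s=\frac16$ and $y=11$. The limit (4) is then below $0.1065$, and $11/I(0.1065)<22.8$.

*Lower bounds.* Let $\Phi(y)=2/(2+y)$ and $c=c_{\rm var}$ in case (a). Let $\Phi=P$ and $c=c_{\rm low}$ in case (b). In both cases, $\Phi(y)\ge1/(y+3)$. It suffices to treat the lower limit $L(\delta)$, which is finite by the upper bounds.

Fix $\delta<\frac12$, and choose sound triples with $\varepsilon^2tT\to L(\delta)$. They are XOR-sound in both cases, so $t$ is bounded by Proposition 5.1. On a subsequence, $t$ is constant and $\varepsilon^2T\to y\ge\frac18$. Thus $L(\delta)=ty$, and Theorem 5.5 gives $\mathsf{Maj}_t(\Phi(y))\le\delta$. In particular $\Phi(y)<\frac12$, and so $I(\Phi(y))\le y/c$.

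Now let $\delta\to0$, with $t$ and $y$ depending on $\delta$. By passing to subsequences, we may assume that $y\to\infty$ or that $y$ is bounded. If $y\to\infty$, the first lower bound in (5) gives $ty/\ln(1/\delta)\ge y/\ln(y+3)\to\infty$. If $y$ is bounded, the same bound forces $t\to\infty$, and the second lower bound gives
$$\ln(1/\delta)\le tI(\Phi(y))+O(\ln t)\le(1+o(1))\,ty/c .$$
In both cases, $L(\delta)/\ln(1/\delta)\ge c-o(1)$. $\square$
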